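# Likelihood Inference Can Be Inconsistent When Dependent Data Are Missing at Random: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent and identically distributed (i.i.d.) individuals, missingness at random (MAR) and positivity identify the distribution of the data. We show that, with dependent individuals, MAR may add nothing to positivity. Let $F^+\ne F^-$ be any two distributions whose likelihood ratio stays in a closed subinterval of $(\delta,1/\delta)$. We construct two stationary ergodic sequences in which the variable of interest is i.i.d. with distribution $F^+$ or $F^-$ and is accompanied by dependent auxiliary variables. The missingness mechanism is the same for both, is MAR in Rubin's sense, and observes each cell with conditional probability at least $\delta$. Although both laws and the mechanism are known, no test between them is consistent. The range is sharp: if the likelihood ratio leaves $[\delta,1/\delta]$, a consistent test exists even without MAR. We deduce the exact worst-case asymptotic error for estimating a probability, and thresholds for the location and shape of a multivariate $t$-distribution.

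**Keywords:** Dependent data; Ignorability; Incomplete data; Location; Missing at random; Positivity; Scatter; Secret sharing.

## 1. Motivation

Time-series, panel, and spatial data are often incomplete, and whether a value is recorded may depend on what has been recorded elsewhere in the sample. The usual way of handling such data goes back to Rubin (1976). One assumes that the unobserved values are missing at random, ignores the missingness mechanism, and works with the observed-data likelihood. Rubin's argument is a factorization of the likelihood and needs no independence. However, it does not say that the resulting estimator is consistent.

For i.i.d. individuals, this question is well understood. Gill et al. (1997) study identification, while Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain nonparametric convergence rates under general non-monotone MAR. Results for dependent data restrict the mechanism. For example, Liu (2018) lets the response depend only on earlier observations. Frahm et al. (2018) develop a theory of maximum-likelihood (ML) and maximum-likelihood-type (M) estimation in which the response of each individual is related to that individual's own data. In their framework, a correctly specified ML-estimator needs only MAR, whereas an M-estimator in general needs missingness completely at random. It is natural to ask whether the first conclusion survives when MAR refers to the whole dependent sample.

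The known limitations of MAR do not answer this question. Robins and Ritov (1997) exclude uniformly consistent estimation in a large model with an unknown mechanism, but that obstruction disappears when the mechanism is known. Molenberghs et al. (2008) show that every non-ignorable model has a MAR counterpart with the same fit, but the counterpart generally has another complete-data distribution. Robins and Gill (1997) and Gill et al. (1997) show that some MAR mechanisms cannot be carried out sequentially; see also Mathur et al. (2026). For i.i.d. individuals, such mechanisms still permit consistent estimation under positivity.

We prove that the answer is negative, even if the model consists of two known laws and the mechanism is known. We also determine how much is lost. Apart from a boundary case, the pairs of marginal distributions that can always be separated under MAR and positivity are exactly those that can always be separated under positivity alone.

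This is a worst-case statement. Our processes contain specially designed auxiliary variables of unbounded precision. They are ergodic but not mixing, and the failure occurs along a subsequence of sample sizes. We make no corresponding claim for finite-valued or Markov processes.

## 2. Notation and Definitions

Let $X=[X_1\ \cdots\ X_n]$ contain $m$ attributes of $n$ consecutive individuals of a stationary ergodic sequence with law $P$. An attribute may be vector-valued. A *cell* is one attribute of one individual, and it is observed or missing as a whole. The variable of interest, $Y_i\in\mathbb R^q$, is a subvector of the first attribute of Individual $i$. Its distribution is denoted by $F$.

We identify the response $R$ with the set of observed cells. The missingness mechanism is $\pi_n(r\mid x)=\Pr(R=r\mid X=x)$. For $0<\delta<1$ we put $\kappa=\delta/(1-\delta)$ and consider the following assumptions.

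**MAR:** $\pi_n(r\mid x)=\pi_n(r\mid x')$ whenever $x_r=x'_r$.

**POS($\delta$):** $\pi_n(r\cup\{c\}\mid x)\ge\kappa\,\pi_n(r\mid x)$ for every cell $c\notin r$.

Both are required for all $n$, all $r$, and all $x$, not merely for those $x$ that can occur under $P$. Thus, MAR is "everywhere MAR" in the sense of Seaman et al. (2013). It differs from the individual-wise condition of Frahm et al. (2018), whose theorems are not contradicted here. POS($\delta$) says that each cell is observed with probability at least $\delta$, given the complete data and all other responses.

We compare two laws $P^+$ and $P^-$ under the same mechanism. The corresponding distributions of $(R,X_R)$ are $\mathbb O_n^+$ and $\mathbb O_n^-$, and $\|\cdot\|$ is the total-variation distance, with values in $[0,1]$. The two error probabilities of any test add up to at least $1-\|\mathbb O_n^+-\mathbb O_n^-\|$. Finally, we define
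$$\varrho(F^+,F^-)=\max\{\rho\ge0:\ \rho F^+\le F^-\text{ and }\rho F^-\le F^+\}.$$

## 3. Theory of Estimation for Incomplete and Dependent Data

### 3.1. Maximum-Likelihood Estimation

The following theorem is our main result. Its construction is described in Section 5, and all proofs are given in the appendix.

**Theorem 1.** *Let $F^+\neq F^-$ be distributions on $\mathbb R^q$ and let $0<\delta<\varrho(F^+,F^-)$. There exist a number $m$ of attributes, two stationary ergodic laws $P^\pm$, and mechanisms $\pi_n$ satisfying MAR and POS($\delta$), such that $Y_1,Y_2,\ldots$ are i.i.d. with distribution $F^\pm$ under $P^\pm$ and*
$$\liminf_{n\to\infty}\|\mathbb O_n^+-\mathbb O_n^-\|<1 .$$
*Moreover, for every $\varepsilon_0>0$ there is a $\delta_0>0$, depending only on $\varepsilon_0$ and $\varrho(F^+,F^-)$, such that for $\delta\le\delta_0$ the lower limit can be made at most $\varepsilon_0$.*

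In the model $\{P^+,P^-\}$ the mechanism contains no parameter, so it is ignorable. Nonetheless, the ML-estimator and every Bayes estimator are inconsistent. For small $\delta$, there are infinitely many sample sizes at which no procedure does appreciably better than tossing a coin.

The next proposition shows that the threshold is sharp and that the lower limit cannot be zero. Its first part is a standard partial-identification argument (cf. Manski, 2003, Ma et al., 2024). Its second part uses the weighting idea of Horvitz and Thompson (1952).

**Proposition 1.** *Let $P^\pm$ be any stationary ergodic laws under which $Y_i\sim F^\pm$.*

*(i) If POS($\delta$) holds with $\delta>\varrho(F^+,F^-)$, there is a consistent test that depends only on $F^\pm$ and $\delta$.*

*(ii) If MAR and POS($\delta$) hold, then $\|\mathbb O_n^+-\mathbb O_n^-\|\ge\delta\,\|F^+-F^-\|$ for every $n$.*

Without MAR, two distributions with $\varrho(F^+,F^-)\ge\delta$ are easily confused. It suffices to observe $Y_i$ with probability $\min(1,dF^\mp/dF^\pm)$ under $F^\pm$. Hence, the threshold is the same with and without MAR. We leave the case $\delta=\varrho(F^+,F^-)$ under MAR open.

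Dependence is essential. If the pairs $(X_i,R_i)$ are i.i.d., part (ii) with $n=1$ shows that the two observed-data distributions differ, and so a consistent test exists.

### 3.2. Maximum-Likelihood-Type Estimation

Let $\mathcal F$ be a class of distributions and let $\vartheta=T(F)$ be a parameter, for example an M-functional, in a space with metric $d$. We say that an estimator has *asymptotic error at most $e$* if
$$\Pr\big(d(\hat\vartheta,T(F))>e'\big)\longrightarrow0,\qquad n\longrightarrow\infty,$$
for all $e'>e$, all $m$, all stationary ergodic laws with $F\in\mathcal F$, and all mechanisms satisfying MAR and POS($\delta$). The estimator need not be an M-estimator, and it may use the mechanism.

**Theorem 2.** *If an estimator has asymptotic error at most $e$, then*
$$e\ge\tfrac12\sup\big\{d(T(F^+),T(F^-)):\ F^\pm\in\mathcal F,\ \varrho(F^+,F^-)>\delta\big\}.$$
*If $\mathcal F$ contains all distributions and $T(F)=F(A)$ for a Borel set $\emptyset\ne A\ne\mathbb R^q$, the smallest possible asymptotic error is*
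$$\frac{1-\delta}{2(1+\delta)} .$$
*It is attained by an estimator that uses neither the mechanism nor MAR.*

## 4. Estimation of Location and Scatter

Two different normal distributions have $\varrho=0$ and can always be separated. By contrast, heavy-tailed elliptical distributions often have bounded likelihood ratios. Thus, the problem arises for the very distributions that motivate robust estimation.

**Proposition 2.** *Let $F^\pm$ be $q$-variate $t$-distributions with $\nu$ degrees of freedom, location vectors $\mu^\pm$, and scatter matrices $\Sigma^\pm$. Put $a=\log(1/\delta)/(\nu+q)$.*

*(i) If $\Sigma^+=\Sigma^-$ and $\Delta$ is the Mahalanobis distance between $\mu^+$ and $\mu^-$, then $\varrho(F^+,F^-)>\delta$ if and only if $\Delta<2\sqrt\nu\,\sinh a$.*

*(ii) If $\mu^+=\mu^-$ and $\det\Sigma^+=\det\Sigma^-$, then $\varrho(F^+,F^-)>\delta$ if and only if all eigenvalues of $(\Sigma^+)^{-1}\Sigma^-$ lie in $(e^{-2a},e^{2a})$.*

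For example, let $q=2$, $\nu=4$, and $\delta=1/2$. Theorem 1 applies to locations at distance $0.46$, and to the correlations $+0.11$ and $-0.11$. Hence, knowing the parametric family does not suffice to estimate even the sign of a correlation consistently.

## 5. The Construction

We first reduce the problem to random signs, with a surplus of plus signs under $P^+$ and of minus signs under $P^-$. A mechanism can hide this surplus by giving more weight to balanced responses. Such weights depend only on the observed data. However, their normalizing constant depends on the missing data, which violates MAR.

The constant would be known if the composition of the sample were known up to reversal of all signs. The auxiliary variables let the mechanism verify such a claim without learning which of the two compositions is present. A fixed process must carry these certificates for infinitely many sample sizes. By positivity, short certificates inside a long sample are occasionally read, and the information they reveal has to be balanced as well.

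### 5.1. Signs and Constants

Put $\rho=\varrho(F^+,F^-)$, so that $\delta<\rho<1$. Under $P^\pm$, the *signs* $b_i\in\{-1,+1\}$ are independent and equal to $\pm1$ with probability $1/(1+\rho)$. Given the signs, the $Y_i$ are drawn independently, from $(F^+-\rho F^-)/(1-\rho)$ if $b_i=+1$ and from $(F^--\rho F^+)/(1-\rho)$ otherwise. Then $Y_i\sim F^\pm$ under $P^\pm$.

We choose $\eta>\kappa$, $\lambda>0$, and $\omega>1$ such that
$$1<f(u,u'):=\frac1\rho\cdot\frac{1+\eta(1+u)^{1+\lambda}(1+1/u')^{\lambda}}{1+\eta(1+1/u)^{1+\lambda}(1+u')^{\lambda}}<\omega\qquad\text{for all }u,u'\in[1,\omega].\tag{1}$$
This is possible. Take $\eta$ with $\delta<\eta/(1+\eta)<\rho$. For $\lambda=0$, the function $f$ increases in $u$, equals $1/\rho$ at $u=1$, and satisfies $f/u\to\eta/\{\rho(1+\eta)\}<1$ as $u\to\infty$. Hence, (1) holds for large $\omega$ and then for small $\lambda>0$.

Define
$$\alpha=\frac{\eta}{1+\eta},\qquad\beta=1+2\lambda,\qquad D=(1+\omega)^\beta .$$
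Let $\varepsilon>0$ be so small that $(1-\varepsilon)^{-1}\le f\le(1-\varepsilon)\omega$ on $[1,\omega]^2$ and $1/\beta+6\varepsilon<1$. Finally, let $k$ be an integer so large that
$$\sum_{l\ge1}l\,(2D\alpha^{k/4})^l\le\varepsilon,\qquad De^{-k(1-\alpha)^2/8}<\frac{1-\alpha}4,\qquad D\Big(\frac{1+\kappa}{1+\eta}\Big)^{k(1-\alpha)/4}<1.\tag{2}$$

### 5.2. Certificates

The following lemma is a self-contained version of familiar ideas from cryptography. It combines replicated secret sharing (Ito et al., 1989), multiplication of shared values (Goldreich et al., 1987), and verification by comparing views (Ishai et al., 2007).

**Lemma 1.** *Let $\mathcal C$ be a finite set of cells, $H\subseteq\mathcal C$, and $1\le\ell<|H|$. Let $\mathcal V$ be a nonempty finite set of arrays $z=(z_c)_{c\in\mathcal C}$. There is a rule that attaches to each $z\in\mathcal V$ a finite-valued random array $t=(t_c)_{c\in\mathcal C}$ with the following properties.*

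*(a) If $r\subseteq\mathcal C$ and $|r\cap H|\le\ell$, the distribution of $t_r$ depends on $z$ only through $z_r$. If $|r\cap H|>\ell$, then $t_r$ determines $z$.*

*(b) Let $(z,t)$ be any pair of arrays whose entries are, cell by cell, possible values. Call $r$* coherent *if $(z_r,t_r)$ is the restriction of a pair that the rule can produce. There exist $z^*\in\mathcal V$ and at most $|\mathcal C|+2$ subsets of $H$, each of size at least $(|H|-\ell)/2$, such that every coherent $r$ is disjoint from one of these subsets or satisfies $z_r=z^*_r$.*

### 5.3. The Two Processes

Each individual has $m=2k+2$ cells: a *main* cell, which contains $Y_i$ and $b_i$, then $k$ *left* cells, $k$ *right* cells, and a *clock* cell. The clock is $C_i=C_0+i$, where $C_0$ is uniform on the 2-adic integers and independent of the signs.

Put $M_0=1$. For $j=1,2,\ldots$ we choose a large integer $N_j\ge2$, depending on the earlier choices. Then we put $n_j=2M_{j-1}N_j$ and choose a power of two $M_j\ge n_j/\varepsilon$. We use the following terms at *level* $j$.

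- A *$j$-block* is a run of $M_j$ individuals starting where $C_i\equiv0\pmod{M_j}$.
- A *$j$-unit* is a run of $2M_{j-1}$ individuals starting where $C_i\equiv0\pmod{2M_{j-1}}$. It consists of two $(j-1)$-blocks.
- A *$j$-window* is any run of $n_j$ individuals inside a $j$-block.
- The *$j$-key cells* are the left cells in the first half of each $j$-unit and the right cells in its second half. The other left and right cells are the *$j$-check cells*.

A $j$-window consists either of $N_j$ units, or of $N_j-1$ units and two end pieces. In the latter case, the two pieces together contain each position of a unit exactly once, and we glue them into one unit. Thus, the signs of the window form $N_j$ strings of length $2M_{j-1}$.

The *type* $\tau$ of the window counts how often each string occurs, and $\bar\tau$ is the type after reversal of all signs. The *signature* is the unordered pair $s=\{\tau,\bar\tau\}$.

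Level by level, each window gives a *tag* to each of its cells other than the clock cells. The *content* $z$ of a $j$-window records, cell by cell, its signs and the tags from the lower-level windows contained in it. Independently for all $j$-windows, we do the following.

1. Apply Lemma 1 to $z$. Here, $\mathcal V$ is the set of possible contents with the same signature $s$, the set $H$ consists of the $j$-check cells, and $\ell=\ell_j=\lfloor(1+\alpha)kn_j/2\rfloor$.
2. Code each pair $(s,t_c)$ in a finite abelian group that does not depend on $z$, and add an independent uniform pad.
3. Write the vector of all pads as a uniformly random sum of shares, one for each $j$-key cell of the window.

The tag of a cell is its padded code together with its share, if it has one. Each cell stores all its tags, coded as one real number.

This defines $P^\pm$. Both processes are shift-equivariant functions of the clock and an independent i.i.d. sequence. The product of an ergodic rotation and a Bernoulli shift is ergodic, and so $P^+$ and $P^-$ are stationary and ergodic.

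A finite set $r$ of cells *unlocks* a $j$-window if it contains all $j$-key cells of that window. It *opens* the window if, in addition, it contains more than $\ell_j$ of its $j$-check cells. Let $I_r(b)$ consist of the signs in the main cells of $r$, the signatures of the unlocked windows, and the signs in the opened windows.

**Lemma 2.** *Given the clock, $I_r(b)$ can be computed from the signs in $r$ and the tags that unlocked windows have placed in $r$. The distribution of $X_r$, given the clock and all signs, depends on the signs only through $I_r(b)$ and is the same under $P^+$ and $P^-$.*

### 5.4. Balancing One Unit

Fix a level $j$, the lower levels being already chosen. From now on, "unit," "key," and "check" refer to this level. Key cells will always be observed. Main cells and check cells are called *free*.

Let $L=2M_{j-1}$ and let $p$ be the distribution, under $P^+$, of the signs $b\in\{-1,+1\}^L$ of a unit. For a set $r$ of free cells of the unit, let $\Pi_r(b)$ be the set of strings that give the same information $I$ as $b$ when $r$ and the key cells are observed. These sets form a partition, which becomes finer as $r$ grows, and $\Pi_r(-b)=-\Pi_r(b)$.

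A lower-level window lies in one $(j-1)$-block, where the check cells are either all left or all right. Its own key cells are on the left for exactly half of its individuals. Hence, *it is unlocked if and only if $r$ contains all check cells of a specific half of its individuals*.

For a positive distribution $Q$ on $\{-1,+1\}^L$, put $\bar Q(b)=Q(-b)$ and
$$w_Q(r,b)=\eta^{|r|}\,Q(\Pi_r(b))^{-1-\lambda}\,\bar Q(\Pi_r(b))^{-\lambda},\qquad Z_Q(b)=\sum_rw_Q(r,b).$$

**Lemma 3.** *There is a distribution $Q\ge(1+\omega)^{-L}$ such that the distribution $\gamma(b,r)\propto Q(b)\,w_Q(r,b)$ has $b$-marginal $p$. Under $\gamma$, each individual lies in an unlocked window with probability at most $\varepsilon$, and the expected fraction of check cells that belong to $r$ is less than $(1+\alpha)/2$.*

The *state* of the unit is $y=(r,E)$ with $E=\Pi_r(b)$, and its mirror image is $\bar y=(r,-E)$. Under $\gamma$, the state has the distribution
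$$\zeta(y)\propto\eta^{|r|}\{Q(E)\bar Q(E)\}^{-\lambda}.$$
Thus, $\zeta(\bar y)=\zeta(y)$, although the signs are biased. Given the state, $b$ has the distribution $Q(\cdot\mid E)$. We denote the state with $r=\emptyset$ by $y_0$. Its set $E$ contains all strings.

### 5.5. Balancing the Sample

Now, let $b=(b^1,\ldots,b^N)$ and $r=(r^1,\ldots,r^N)$ refer to $N$ units, and put $n=NL$. Let $(r^a,E^a)$ be the state of Unit $a$ and let $v_y$ be the number of units in state $y$. Put $v^0_y=\lfloor N\zeta(y)\rfloor$ for $y\ne y_0$ and choose $v^0_{y_0}$ so that $\sum_yv^0_y=N$. With $\chi(h)=\exp(-N^{-1/4}\|h\|_1)$, our weight function is
$$w(r,b)=\eta^{|r|}\,\chi(v-v^0)\,\max\Big\{\prod_aQ(E^a),\ \prod_a\bar Q(E^a)\Big\}^{-\beta}.\tag{3}$$
It depends only on the states. Adding a cell can only shrink the sets $E^a$ and changes $v$ by at most $2$ in $\ell^1$-norm. Hence, for large $N$,
$$w(r\cup\{c\},b)\ge\kappa\,w(r,b)\quad(c\notin r)\qquad\text{and}\qquad w(r,b)\le\eta^{|r|}D^n.\tag{4}$$

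The sum $Z(\tau)=\sum_rw(r,b)$ depends only on the type $\tau$ of $b$. Since $w(r,-b)=w(r,b)$, we have $Z(\bar\tau)=Z(\tau)$. Thus, *the signature determines the normalizing constant*.

Let $\mathbb L_\tau$ be the distribution of the sequence of states when $b$ is uniform among the arrays of type $\tau$ and $r$ is drawn with probability $w(r,b)/Z(\tau)$. We call $\tau$ *typical* if $\|\tau-Np\|_1\le2^{L/2}\sqrt N/\varepsilon$. By Markov's inequality, this has probability at least $1-\varepsilon$ under $P^+$.

**Lemma 4.** *As $N\to\infty$, uniformly over the typical types,*
$$\|\mathbb L_\tau-\mathbb L_{\bar\tau}\|\le\frac1\beta+o(1)\qquad\text{and}\qquad\mathbb L_\tau\big(\|v-v^0\|_1>N^{1/3}\big)\longrightarrow0 .$$
*Moreover, $Z(\tau)\ge N^{-K}(1+\eta)^{(k+1)n}$ for large $N$, where $K$ does not depend on $N$.*

### 5.6. The Missingness Mechanism

Let $n=n_j$ and let $x$ be an arbitrary sample. If the first clock cell does not make the sample a $j$-window, everything is observed. Otherwise, all clock cells and key cells are observed. From them we compute the pads and read a signature $s$ from the first key cell. Unless $s=\{\tau,\bar\tau\}$ for some typical $\tau$, everything is observed.

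In the remaining case, each cell yields a pair $(z_c,t_c)$ after decryption, ill-formed values being replaced by fixed defaults. A set $r$ of free cells is *coherent* if its union with the key cells is coherent in the sense of Lemma 1. It is *regular* if, with the glued unit regarded as an ordinary unit, it unlocks no window that meets both end pieces.

Let $r$ be regular and coherent. By Lemma 2, all contents in $\mathcal V$ that agree with $z$ on $r$ and on the key cells lead to the same states. Hence, they lead to the same value of (3), which we denote by $w(r;x)$. For an arbitrary set $r$ of free cells, define
$$w^*(r;x)=\max\big\{\kappa^{|r\setminus r'|}\,w(r';x):\ r'\subseteq r\text{ regular and coherent}\big\},\tag{5}$$
where the maximum of the empty set is $0$.

Each proper subset $r$ of the free cells is selected with probability $w^*(r;x)/\{(1+\varepsilon)Z(\tau)\}$. With the remaining probability, everything is observed. For sample sizes other than $n_1,n_2,\ldots$, the cells are observed independently with probability $\delta$.

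## A. Proofs

### A.1. Proof of Lemma 1

Let $\mathbb F$ be a prime field with more than $|\mathcal V|$ elements, and code the possible values of each cell in $\mathbb F$. Represent $z$ by its indicator vector $e_z\in\mathbb F^{\mathcal V}$. Then $z_c=\psi_c(e_z)$ for a linear form $\psi_c$. We write $\circ$ for the componentwise product.

Let $T,T'$ range over the $\ell$-subsets of $H$, and fix one such subset $T_0$. A *table* has one row for each $T$, consisting of vectors $a_T$ and $u_{TT'}$ ($T'\ne T$) in $\mathbb F^{\mathcal V}$. It is *valid* if, for all $T$ and all $T'\ne T$,
$$u_{TT'}+u_{T'T}=2\,a_T\circ a_{T'},\qquad a_T\circ a_T+\sum_{T'\neq T}u_{TT'}=a_T,\qquad 1^\top a_T=1_{\{T=T_0\}}.\tag{6}$$
Each equation involves at most two rows. Summation shows that $a=\sum_Ta_T$ satisfies $a\circ a=a$ and $1^\top a=1$. Since $|\mathbb F|>|\mathcal V|$, we obtain $a=e_z$ for some $z\in\mathcal V$.

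Fix $T$ and call a choice of all other rows *partial* if it satisfies the equations not involving Row $T$. Such choices exist, because the second equation for Row $T'$ can be solved for $u_{T'T}$.

For every $z$, each partial choice has exactly one valid completion with $a=e_z$. Indeed, $a_T$ is determined by $a=e_z$, and $u_{TT'}$ by the first equation. The other two equations for Row $T$ then follow by summation.

Given $z$, draw a uniformly distributed valid table with $a=e_z$. Let $t_c$ consist of the numbers $\psi_c(a_T)$ for all $T$ and, if $c\in H$, of all rows $T$ with $c\notin T$.

(a) If $r\cap H\subseteq T$, then $t_r$ is a function of $z_r$ and the rows other than $T$, because $\sum_{T'}\psi_c(a_{T'})=z_c$. Those rows are uniform on the partial choices, whatever $z$ is. If $|r\cap H|>\ell$, then $t_r$ contains every row.

(b) Call the cells of $H\setminus T$ the *holders* of Row $T$. Suppose first that, for some $T$, no value of the row is reported by a strict majority of its holders. Divide the holders into classes by their reports. A coherent set meets at most one class, and so it avoids the complement of some class in $H\setminus T$. These complements are the required subsets.

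Otherwise, every row has a majority value. Call a cell $c$ *deviant* if $t_c$ contradicts the majority value of some row $T(c)$. A coherent set containing $c$ avoids the majority holders of that row. This gives at most $|\mathcal C|$ subsets.

It remains to consider coherent sets without deviant cells. If the majority rows violate an equation involving Rows $T$ and $T'$, possibly equal, such a set avoids $H\setminus T$ or $H\setminus T'$. Otherwise, the majority rows form a valid table with $a=e_{z^*}$ for some $z^*$, and $z_c=\sum_T\psi_c(a_T)=z_c^*$ for each cell of the set. ∎

### A.2. Proof of Lemma 2

The pads of an unlocked window are known. This yields its signature and, if the window is opened, its content by Lemma 1(a).

For the second assertion, we generate tags from $I_r(b)$ in increasing order of level. If a window is contained in an opened window, or is opened itself, its signs are known and all its lower-level tags have been generated. We then generate all its tags. For any other window we generate only the tags in $r$, and there are two cases.

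If the window is not unlocked, one share is missing. The remaining shares and all padded codes are then independent and uniform, whatever the content is. If it is unlocked, Lemma 1(a) shows that its signature and its content on $r$ suffice, and both are available. Finally, $Y_i$ is generated from $b_i$. ∎

### A.3. Proof of Lemma 3

Let $b^{i,\pm}$ be the string $b$ with its $i$th sign set to $\pm1$. Let $\mathcal Q$ be the nonempty, compact, and convex set of distributions with
$$Q(b^{i,-})\le Q(b^{i,+})\le\omega\,Q(b^{i,-})\qquad\text{for all }b,i .$$
Under $Q$ and $\bar Q$, each value of a sign has probability at least $1/(1+\omega)$, given any event determined by the other signs. In particular, $Q\ge(1+\omega)^{-L}$.

*Step 1: Unlocked windows are rare.* We use a contour argument in the manner of Peierls (1936). Fix $Q\in\mathcal Q$ and $b$, and draw $r$ with probability $w_Q(r,b)/Z_Q(b)$. The function $\sigma(r)=\eta^{-|r|}w_Q(r,b)$ increases with $r$ and lies in $[1,D^L]$.

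If Individual $i$ lies in an unlocked window, let $V$ be the maximal run of individuals that contains $i$ and is covered by unlocked windows. Every unlocked window is inside $V$ or disjoint from it. Let $r_{\rm out}$ be the part of $r$ outside $V$. Then $\Pi_{r_{\rm out}}(b)$ does not restrict the signs in $V$, and $\Pi_r(b)$ contains all its members that agree with $b$ on $V$. Thus,
$$\sigma(r)\le D^{|V|}\sigma(r_{\rm out}).$$

A minimal cover of $V$ by unlocked windows covers no individual more than twice. Hence, at least $|V|/4$ individuals of $V$ have all their check cells in $r$. If the cells were selected independently with probability $\alpha$, this would have probability at most $2^{|V|}\alpha^{k|V|/4}$.

By monotonicity, $Z_Q(b)\ge\sum_r\eta^{|r|}\sigma(r_{\rm out})$. It follows that a given run $V$ occurs with probability at most $(2D\alpha^{k/4})^{|V|}$. At most $l$ runs of length $l$ contain $i$. By (2), Individual $i$ lies in an unlocked window with probability at most $\varepsilon$.

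*Step 2: The number of check cells.* The distribution of $r$ has density at most $D^L$ with respect to independent selection with probability $\alpha$. By Hoeffding's inequality and (2), the fraction of selected check cells exceeds $\alpha+(1-\alpha)/4$ with probability less than $(1-\alpha)/4$. Its expectation is therefore less than $(1+\alpha)/2$.

*Step 3: A fixed point.* Define $Q'\propto p/Z_Q$, which depends continuously on $Q\in\mathcal Q$. We have
$$\frac{Q'(b^{i,+})}{Q'(b^{i,-})}=\frac1\rho\cdot\frac{Z_Q(b^{i,-})}{Z_Q(b^{i,+})}.\tag{7}$$
Restrict both sums to those $r$ for which $i$ lies in no unlocked window. By Step 1, each retains at least the fraction $1-\varepsilon$ of its value.

Pair each remaining $r$ that omits the main cell of $i$ with the set obtained by adding this cell. The set $E=\Pi_r(b^{i,+})=\Pi_r(b^{i,-})$ does not restrict the $i$th sign. Hence, the odds $u$ of $+1$ under $Q(\cdot\mid E)$ and the odds $u'$ of $-1$ under $\bar Q(\cdot\mid E)$ belong to $[1,\omega]$. The contributions of the pair to $Z_Q(b^{i,-})$ and $Z_Q(b^{i,+})$ have the ratio $\rho f(u,u')$.

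Consequently, (7) lies between $(1-\varepsilon)\min f\ge1$ and $\max f/(1-\varepsilon)\le\omega$, and so $Q'\in\mathcal Q$. Brouwer's theorem gives a $Q$ with $QZ_Q\propto p$. Steps 1 and 2 give the other assertions. ∎

### A.4. Proof of Lemma 4

Put $h=v-v^0$ and $\phi_y=\log\{Q(E)/\bar Q(E)\}$ for $y=(r,E)$. Since $\phi_{\bar y}=-\phi_y$ and $v^0_{\bar y}=v^0_y$, we have $\xi:=\sum_y\phi_yv_y=\sum_y\phi_yh_y$. Define
$$g(\xi)=\begin{cases}e^{-\lambda\xi},&\xi\ge0,\\ e^{-(1+\lambda)|\xi|},&\xi<0.\end{cases}$$
Then (3) reads $w(r,b)=\chi(h)\,g(\xi)\prod_aw_Q(r^a,b^a)$.

Let $\Gamma$ denote probabilities for $N$ independent draws from $\gamma$. Under $\mathbb L_\tau$, the count vector $v$ has probability proportional to
$$\Gamma(v)\,\Gamma(\tau\mid v)\,\chi(h)\,g(\xi).\tag{8}$$

*Step 1: The first two factors are locally constant.* Suppose that $\|h\|_1\le N^{1/3}$. Stirling's formula gives $\Gamma(v)/\Gamma(v^0)\to1$ uniformly, and $\Gamma(v^0)$ is at least a fixed negative power of $N$.

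Given the states, $\tau$ is a sum of $N$ independent random indicator vectors with finitely many possible distributions. Delete one coordinate, so that the dimension is $J=2^L-1$. By Lemma 3, the mean is $Np+O(N^{1/3})$. The covariance matrix is $N\{S+o(1)\}$ for a fixed matrix $S$.

A positive fraction of the summands belongs to the state $y_0$, and these take the value $0$ and each basis vector with positive probability. Thus, $S$ is positive definite. For the same reason, the characteristic function of the sum has modulus at most $e^{-c_0N|t|^2}$ on $[-\pi,\pi]^J$ for some $c_0>0$. Fourier inversion and dominated convergence yield
$$N^{J/2}\,\Gamma(\tau\mid v)-\varphi_S\big((\tau-Np)/\sqrt N\big)\longrightarrow0$$
uniformly, where $\varphi_S$ is the centered normal density with covariance matrix $S$. For typical $\tau$, its value is bounded away from zero.

It follows that $\Gamma(v)\Gamma(\tau\mid v)=\{1+o(1)\}\,\Gamma(v^0)\Gamma(\tau\mid v^0)$ and $\Gamma(v^0)\Gamma(\tau\mid v^0)\ge N^{-K}$. Since $Z_Q\ge(1+\eta)^{(k+1)L}$, the terms with $h=0$ alone give the asserted bound for $Z(\tau)$.

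For $\|h\|_1>N^{1/3}$ we have $\chi(h)\le\exp(-N^{1/12})$, and so these counts have negligible total mass in (8). Hence, the distribution of $h$ is within $o(1)$, in total variation, of the distribution proportional to $\chi(h)g(\xi)$ on the lattice $\Lambda$ of integer vectors with $\sum_yh_y=0$.

*Step 2: Comparison with the mirror image.* The distribution $\mathbb L_{\bar\tau}$ is the mirror image of $\mathbb L_\tau$. Both are exchangeable, so it suffices to compare the counts. Mirroring preserves $\Lambda$ and $\chi$, and it changes $\xi$ to $-\xi$. With $B(u)=\sum_{h\in\Lambda}\chi(h)e^{-u|\xi|}$, we obtain
$$\|\mathbb L_\tau-\mathbb L_{\bar\tau}\|=\frac{B(\lambda)-B(\lambda+1)}{B(\lambda)+B(\lambda+1)}+o(1).\tag{9}$$

The Poisson kernel $\mathcal P(\theta)=\sum_{l\in\mathbb Z}e^{-N^{-1/4}|l|}e^{\mathrm il\theta}$ is positive. Therefore,
$$\hat\chi(t):=\sum_{h\in\Lambda}\chi(h)e^{\mathrm it\xi}=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_y\mathcal P(t\phi_y+\theta)\,d\theta\ge0 .$$
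The Fourier representation of $e^{-u|\xi|}$ now shows that
$$uB(u)=\frac1\pi\int_{\mathbb R}\frac{u^2}{u^2+t^2}\,\hat\chi(t)\,dt$$
is nondecreasing in $u>0$. Thus, $B(\lambda+1)\ge\lambda B(\lambda)/(\lambda+1)$, and the ratio in (9) is at most $1/(1+2\lambda)=1/\beta$. ∎

### A.5. Proof of Theorem 1

Fix $j$ and write $N=N_j$ and $n=n_j$. We choose $N$ so large that the following estimates hold for each of the $L$ positions of the sample relative to the units.

*Step 1: The mechanism is well defined.* Fix any $x$ to which (5) applies. Let $z^*$, with signs $b^*$, and the subsets $G$ be given by Lemma 1(b). The type of $b^*$ is $\tau$ or $\bar\tau$.

Consider a set $r'$ in (5). If $z=z^*$ on $r'$ and on the key cells, then (4) gives
$$\kappa^{|r\setminus r'|}w(r';x)=\kappa^{|r\setminus r'|}w(r',b^*)\le w(r,b^*).$$
Otherwise, $r'$ is disjoint from some $G$. Since $\kappa<\eta$, its term in (5) is at most $D^n\kappa^{|r\cap G|}\eta^{|r\setminus G|}$.

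Each $G$ has at least $(1-\alpha)kn/4$ elements. Summing over $r$, we find
$$\sum_rw^*(r;x)\le Z(\tau)+\{(2k+1)n+2\}\,(1+\eta)^{(k+1)n}\Big[D\Big(\frac{1+\kappa}{1+\eta}\Big)^{k(1-\alpha)/4}\Big]^n .$$
By (2) and Lemma 4, this is at most $(1+\varepsilon)Z(\tau)$ for large $N$. Hence, $\pi_n(\cdot\mid x)$ is a probability distribution. The complete response receives at least its own weight $w^*$ divided by $(1+\varepsilon)Z(\tau)$.

*Step 2: MAR and POS($\delta$).* A response that omits a clock cell always has probability zero. So has a response that omits one of the key cells designated by the observed clock. For any other incomplete response, the probability is computed from the observed cells alone. For the complete response, MAR imposes no condition. Thus, MAR holds.

By (5), $w^*(r\cup\{c\};x)\ge\kappa\,w^*(r;x)$. Together with the last sentence of Step 1, this gives POS($\delta$).

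*Step 3: The observed-data distributions overlap.* With probability at least $1-\varepsilon$, the sample is a $j$-window. Condition on such a clock. Call a sequence $\mathbf y$ of states *good* if its set $r$ is regular and contains at most $\ell_j$ check cells.

Let $\tau$ be typical. By Lemma 4, $v/N\to\zeta$ in probability under $\mathbb L_\tau$. Lemma 3 then shows that the bound on the check cells holds with probability tending to one.

A window that meets both end pieces contains a specified individual next to the cut. By exchangeability and Lemma 3, $r$ is irregular with probability at most $\varepsilon+o(1)$. Therefore, for large $N$,
$$\sum_{\mathbf y\text{ good}}\min\{\mathbb L_\tau(\mathbf y),\mathbb L_{\bar\tau}(\mathbf y)\}\ge1-\frac1\beta-3\varepsilon .\tag{10}$$

For data generated by $P^\pm$, every set is coherent. Hence, if the signature is $s=\{\tau,\bar\tau\}$, a regular set $r$ is selected with probability at least $w(r,b)/\{(1+\varepsilon)Z(\tau)\}$.

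For a good sequence, the sample window is unlocked but not opened. Every other unlocked window is a lower-level window inside the sample. By Lemma 2, the values in the selected cells have a distribution $\mathsf K(\cdot\mid s,\mathbf y)$ that depends on the signs only through $s$ and $\mathbf y$, and is the same under both laws.

Given the type, the signs are uniform among the arrays of that type, and $P^+(\tau)=P^-(\bar\tau)$. Thus, both conditional observed-data distributions dominate the measure
$$\frac1{1+\varepsilon}\sum_{\tau\text{ typical}}P^+(\tau)\sum_{\mathbf y\text{ good}}\min\{\mathbb L_\tau(\mathbf y),\mathbb L_{\bar\tau}(\mathbf y)\}\,\mathsf K(\cdot\mid s,\mathbf y).$$
Using (10) and averaging over the clock, we conclude that
$$\|\mathbb O^+_{n_j}-\mathbb O^-_{n_j}\|\le\frac1\beta+6\varepsilon<1\qquad\text{for every }j .$$

*Step 4: Small $\delta$.* Given $\varepsilon_0$, choose $\lambda$ with $1/\beta\le\varepsilon_0/2$ and put $\omega=2/\rho$. As $\eta\to0$, the function $f$ tends to $1/\rho$ uniformly on $[1,\omega]^2$. Hence, (1) holds for some $\eta>0$. The construction applies to every $\delta<\rho$ with $\kappa<\eta$, and we may take $\varepsilon\le\varepsilon_0/12$. ∎

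### A.6. Proof of Proposition 1

(i) Let $a_n(A)$ be the fraction of individuals for which $Y_i$ is observed and lies in $A$. Given $X$ and the earlier responses, $Y_i$ is observed with probability at least $\delta$. The ergodic theorem and the law of large numbers for bounded martingale differences give
$$\delta F(A)-o_{\rm p}(1)\le a_n(A)\le F(A)+o_{\rm p}(1).\tag{11}$$
If $\delta>\varrho(F^+,F^-)$, there is a set $A$ with $\delta F^+(A)>F^-(A)$, or vice versa. Comparing $a_n(A)$ with a number between these two values yields a consistent test.

(ii) Let $c$ be the cell containing $Y_1$. Put
$$U=1_{\{c\in R,\ Y_1\in A\}}\Big(1+\frac{\pi_n(R\setminus\{c\}\mid X)}{\pi_n(R\mid X)}\Big).$$
By MAR, $U$ is a function of $(R,X_R)$. By POS($\delta$), we have $0\le U\le1/\delta$ and $\mathrm E(U\mid X)=1_{\{Y_1\in A\}}$. Hence, $|F^+(A)-F^-(A)|\le\|\mathbb O_n^+-\mathbb O_n^-\|/\delta$. ∎

### A.7. Proof of Theorem 2

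Suppose that $2e<d(T(F^+),T(F^-))$ for some pair with $\varrho(F^+,F^-)>\delta$. Deciding for the value nearer to $\hat\vartheta$ would give a consistent test in the experiment of Theorem 1, which is impossible. For $T(F)=F(A)$, take two-point distributions with $F^+(A)=1/(1+\rho)$ and $F^-(A)=\rho/(1+\rho)$, and let $\rho\downarrow\delta$.

For the upper bound, put
$$l=\max\{a_n(A),\,1-a_n(A^c)/\delta\},\qquad u=\min\{a_n(A)/\delta,\,1-a_n(A^c)\}.$$
By (11), $l-o_{\rm p}(1)\le F(A)\le u+o_{\rm p}(1)$. Adding the inequalities $\delta u\le l$ and $\delta(1-l)\le1-u$ gives $u-l\le(1-\delta)/(1+\delta)$. Thus, $(l+u)/2$ attains the bound. ∎

### A.8. Proof of Proposition 2

After an affine transformation, we may assume that $\Sigma^+=I_q$.

(i) Place the locations at $\pm\Delta/2$ on the first axis and write $\Delta=2\sqrt\nu\sinh t$. The density ratio is maximal on that axis, where it equals
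$$\Big\{\frac{\nu+(x+\Delta/2)^2}{\nu+(x-\Delta/2)^2}\Big\}^{(\nu+q)/2}.$$
Its maximum is $e^{(\nu+q)t}$, attained at $x=\sqrt\nu\cosh t$. By symmetry, $\varrho=e^{-(\nu+q)t}$.

(ii) Let $\mu^\pm=0$ and $\Sigma^-=\operatorname{diag}(l_1,\ldots,l_q)$, where $\prod_il_i=1$. The density ratio is the power $(\nu+q)/2$ of $(\nu+\sum_ix_i^2/l_i)/(\nu+\sum_ix_i^2)$. This quotient has infimum $1/\max_il_i$ and supremum $1/\min_il_i$. Hence, $\varrho=\exp\{-\tfrac12(\nu+q)\max_i|\log l_i|\}$. ∎
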